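# A Berger–Wang Formula for Supervisory Control Loops with Markovian Modes and Non-Anticipating Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies linear networked control loops in which a finite Markov chain selects a bounded delay interval and a supervisor selects a static gain. Inside the interval, the delay varies in an arbitrary non-anticipating way. We prove that the worst-case mean-square growth exponent is the supremum of the exponents obtained when the delay is generated by a finite Markov chain that refines the mode chain. This is a Berger–Wang formula for switching that is partly random and partly adversarial. Its classical form, with periodic signals, is false in this setting. For each refining chain with commensurate delays, the exponent is the largest real zero of an explicit determinant of finite order. As a consequence, the worst-case decay rate is continuous in the gains. For rational data, this rate and near-optimal gains in a given bounded polytope can be computed to any accuracy. No bound on the running time is claimed.

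## 1. Introduction

When a feedback loop is closed over a shared network, the delay changes on two levels. The load or the route changes from time to time, and between these changes the delay fluctuates within a range. Demirel, Briat and Johansson [1] built a supervisory architecture on this observation, with one gain for each range. In their stochastic model the active range follows a Markov chain, while neither a law nor a rate bound is imposed on the delay inside the range. They give linear matrix inequalities (LMIs) for analysis and design.

These conditions are sufficient only, as are those built on other integral inequalities [2, 3]. They do not tell how fast the loop really converges or which gains are best. If the LMIs certify a better rate for a supervisor than for a single gain, the difference may come from the LMIs and not from the controllers.

Exact results are available when only one of the two levels is present. For purely random switching without delay, mean-square stability is an eigenvalue problem [4]. For finitely many randomly selected constant delays, Sadeghpour, Breda and Orosz [5, 6] give necessary and sufficient conditions in terms of a second-moment operator, which is then discretized. An integral Lyapunov–Krasovskii criterion for Markov-selected constant delays appears in [7].

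Purely adversarial switching leads to the joint spectral radius; see [8] for switching delays. The basic result there is the Berger–Wang formula [9], which says that periodic signals approach the worst growth rate. It has been extended to compact operators [10, 11], to impulsive systems [12] and to constrained transitions [13]. The "Markovian" radius of [13] involves no expectation. Combinations of random and deterministic switching have been studied without delay [14, 15], with the deterministic signal fixed in advance. In that case the second moments evolve by products of operators.

In this paper we treat both levels together, and we let the delay depend on the history of the load, as a queueing delay does. The worst case is then a decision tree rather than a product of operators. We obtain three results.

1. The worst-case exponent is the supremum of the exponents of finite Markov models of the delay that are consistent with the mode chain (Theorem 2.3). No irreducibility assumption is made on the plant or the chain.
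2. The exponent of each such model is the largest real zero of a determinant obtained from a linear ordinary differential equation (Theorem 3.1).
3. A single finite Markov model is nearly worst for all gains in a compact set. For rational data, the best decay rate over a bounded polytope of gains is computable (Theorem 3.2).

The first is the main result, and we know of no earlier version of it even without delay. Its proof uses an extremal seminorm in the spirit of Barabanov [16] and Protasov [17], the resolvent construction of nonlinear Krein–Rutman theory (see [18]), and an invariant-cone estimate of the kind used in [11]. The additional idea is that a finite chain need not track the plant state. It can guess the direction of the state once per block, at a cost that does not depend on the block length. The second result extends the boundary value problem for delay Lyapunov matrices [19] to Markovian switching. A spectral criterion for Itô equations with delayed diffusion is given in [20].

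Section 2 sets up the model and proves the formula. Section 3 derives the determinant and treats controller design. Section 4 contains two examples, and Section 5 concludes.

*Notation:* We fix a rational $h>0$. The Euclidean norm and its induced norm are $|\cdot|$. The space $\mathcal C=C([-h,0],\mathbb R^n)$ carries the supremum norm $\|\cdot\|$, and $x_t(\theta)=x(t+\theta)$. We put $\|\varphi\|_L=\max\{\|\varphi\|,\operatorname{Lip}\varphi\}$. The set $\mathcal L=\{\varphi:\|\varphi\|_L\le1\}$ is compact in $\mathcal C$. For a random variable $Z\ge0$, we write $\langle Z\rangle_i=(\mathbb E_iZ^2)^{1/2}$, where $i$ is the initial mode.

## 2. Switched Systems with Markovian Modes and Uncertain Delays

### 2.1. System Modeling

The plant $\dot x=Ax+Bu$ with the control law $u(t)=K_{\sigma(t)}x(t-\tau(t))$ is the case $F_j=A$, $G_j=BK_j$ of the system

$$\Sigma:\qquad \dot x(t)=F_{\sigma(t)}x(t)+G_{\sigma(t)}x(t-\tau(t)),\qquad x_0=\varphi\in\mathcal C .\tag{1}$$

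Here $\sigma(t)$ belongs to a finite set $\mathcal N$. The network mode $r(t)$ is a right-continuous Markov chain on $\mathcal M=\{1,\dots,M\}$ with generator $\Pi=[\pi_{ij}]$, and $\bar\pi=\max_i|\pi_{ii}|$. The mode imposes the constraint

$$w(t):=(\sigma(t),\tau(t))\in\mathcal U_{r(t)}.\tag{2}$$

Each $\mathcal U_i$ is a nonempty finite union of sets $\{j\}\times I$, where $j\in\mathcal N$ and $I\subset[0,h]$ is an interval of positive length or a rational point.

The stochastic model of [1] is $\mathcal U_i=\{i\}\times[h_i,h_{i+1})$. Larger sets describe a supervisor that may select the wrong gain. The case $M=1$ is deterministic arbitrary switching, and the case $\mathcal U_i\subset\mathcal N\times\{0\}$ is a system without delay.

**Definition 2.1.** A *policy* is a process $w(t)=W(t,r(\cdot\wedge t),\zeta)$, where $\zeta$ is a random element independent of $r$, and $W$ is measurable and satisfies (2) for every mode path. The policy is *pure* if it does not depend on $\zeta$.

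For a given $\varphi$, this includes delays that depend on the past of the state. By the Markov property, policies have the following *restart property*. Conditionally on $\zeta$ and on the mode path up to time $t$, the process $w(t+\cdot)$ is a policy for the chain started at $r(t)$.

Let $a=\max\{1,\max_j(|F_j|+|G_j|)\}$ and $c=ae^{ah}$. Gronwall's inequality gives, on every path,

$$\|x_t\|\le e^{at}\|\varphi\|,\qquad \|x_{t+h}\|_L\le c\|x_t\| .\tag{3}$$

The *worst-case exponent* $\lambda$ is defined by

$$v(t)=\sup_{w,\ i,\ \|\varphi\|\le1}\langle\|x_t\|\rangle_i,\qquad \lambda=\lim_{t\to\infty}\frac{\ln v(t)}t=\inf_{t>0}\frac{\ln v(t)}t .\tag{4}$$

The limit equals the infimum because the restart property makes $v$ submultiplicative. We call $\Sigma$ *exponentially mean-square stable with decay rate $\alpha>0$* if $v(t)\le\gamma e^{-\alpha t}$ for some $\gamma$. Such rates exist exactly when $\lambda<0$, and their supremum is $-\lambda$.

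The exponent is finite. Indeed, the chain remains in mode $i$ up to time $t$ with probability $e^{\pi_{ii}t}$, and a constant-delay equation always has an exponential solution. To see the latter, note that its characteristic function is entire of exponential type and is asymptotic to $s^n$ as $s\to+\infty$, so it cannot be zero-free.

**Definition 2.2.** A *Markov refinement* $R$ consists of a Markov chain $z=(r,\xi)$ on $\mathcal M\times\Xi$, with $\Xi$ finite, and an output map $\omega(i,\xi)\in\mathcal U_i$ with rational delays. The component $r$ jumps with the rates $\pi_{ij}$. The component $\xi$ jumps with rational rates that may depend on $(r,\xi)$. The two components never jump together. The signal applied to (1) is $w(t)=\omega(z(t))$.

The set $\mathfrak R$ of refinements is countable and does not depend on the matrices $F_j,G_j$. We define $\lambda_R$ as in (4), using this signal and maximizing over $z(0)$. The process $\xi$ can be constructed from the past of $r$ and an independent marked Poisson process. Every refinement therefore generates a policy, and $\lambda_R\le\lambda$.

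### 2.2. Exponential Stability Analysis Using an Extremal Seminorm

**Theorem 2.3.** *For the system (1)–(2),*

$$\lambda=\sup_{R\in\mathfrak R}\lambda_R .\tag{5}$$

*Moreover, some policy and initial condition satisfy $\inf_{k\ge0}e^{-\lambda kh}\langle\|x_{kh}\|\rangle_i>0$. Consequently, the following are equivalent:*

1. *$\mathbb E\|x_t\|^2\to0$ for every policy and every initial condition;*
2. *$\Sigma$ is exponentially mean-square stable with some decay rate;*
3. *$\sup_R\lambda_R<0$.*

The proof requires two lemmas. A family $\mathcal Y=(\mathcal Y_i)_{i\in\mathcal M}$ of closed subspaces of $\mathcal C$ is *invariant* if, under every policy, $r(0)=i$ and $\varphi\in\mathcal Y_i$ imply $x_h\in\mathcal Y_{r(h)}$ almost surely.

A *seminorm on $\mathcal Y$* is a family $p=(p_i)$ of seminorms on the spaces $\mathcal Y_i$ such that

$$|p|:=\max_i\sup\{p_i(\varphi):\varphi\in\mathcal Y_i,\ \|\varphi\|\le1\}<\infty .$$

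We write $p(x_t)$ for $p_{r(t)}(x_t)$, and $\nu$ for the family $\nu_i=\|\cdot\|$. Define

$$(\mathcal Tp)_i(\varphi)=e^{-\lambda h}\sup_w\langle p(x_h)\rangle_i .$$

By linearity of (1) and Minkowski's inequality, $\mathcal Tp$ is a seminorm on $\mathcal Y$. The map $\mathcal T$ is monotone, positively homogeneous and subadditive.

**Lemma 2.4.** *Let $p$ be a seminorm on an invariant family $\mathcal Y$, and let $\varphi\in\mathcal Y_i$. Under every policy, $x_{kh}\in\mathcal Y_{r(kh)}$ almost surely, and*

$$e^{-\lambda h}\langle p(x_{(k+1)h})\rangle_i\le\langle(\mathcal Tp)(x_{kh})\rangle_i .$$

*Any policy can be modified from time $kh$ on so that the two sides are arbitrarily close. In particular,*

$$(\mathcal T^kp)_i(\varphi)=e^{-\lambda kh}\sup_w\langle p(x_{kh})\rangle_i .\tag{6}$$

**Proof.** The first assertions follow from the restart property.

For the modification, note that $\langle p(x_h)\rangle_j$ is Lipschitz in the initial function, uniformly over policies. Partition each separable space $\mathcal Y_j$ into countably many Borel sets of small diameter. For one point in each set choose a nearly optimal policy, which can be taken pure by conditioning on $\zeta$. From time $kh$ on, apply the policy assigned to the set containing $x_{kh}$. The resulting loss is uniformly small. Formula (6) follows by induction. $\square$

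**Lemma 2.5.** *There are an invariant family $\mathcal Y$, a seminorm $p$ on $\mathcal Y$ with $|p|=1$, and a constant $C\ge1$ with the following properties.*

*(a) $\mathcal Tp=p$.*

*(b) There are arbitrarily large $T\in h\mathbb N$ such that, for all policies, all $i$ and all $\varphi\in\mathcal Y_i$,*

$$e^{-\lambda T}\langle\|x_T\|_L\rangle_i\le\tfrac14\|\varphi\|+Cp_i(\varphi).\tag{7}$$

*(c) For some $i$ and $\varphi\in\mathcal Y_i$, we have $0<\|\varphi\|_L\le4Cp_i(\varphi)$.*

**Proof.** For an invariant family, put $\rho(\mathcal Y)=\lim_k|\mathcal T^k\nu|^{1/k}$, computed on $\mathcal Y$. By (6), $\rho(\mathcal Y)\le1$, with equality for the full family $\mathcal Y_i=\mathcal C$.

*Step 1: if $\rho(\mathcal Y)=1$, then $\mathcal Y$ carries a seminorm with $|p|=1$ and $\mathcal Tp=p$.*

We first record a continuity property. Suppose that seminorms $q^k$ with bounded $|q^k|$ converge pointwise to $q$. They are equi-Lipschitz, so they converge uniformly on the compact sets $\mathcal Y_j\cap\mathcal L$. By (3), $\mathcal Tq^k\to\mathcal Tq$ uniformly on the unit balls of the spaces $\mathcal Y_i$.

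Fix $\gamma>1$ and iterate $q\mapsto\nu+\gamma^{-1}\mathcal Tq$ from $q=0$. The iterates increase and are bounded by the convergent series $\sum_k\gamma^{-k}\mathcal T^k\nu$. Their limit satisfies

$$p^\gamma=\nu+\gamma^{-1}\mathcal Tp^\gamma .$$

Let $m_\gamma=|p^\gamma|$. Since $\nu\le p^\gamma\le m_\gamma\nu$,

$$\mathcal Tp^\gamma=\gamma(p^\gamma-\nu)\le\gamma(1-1/m_\gamma)\,p^\gamma .$$

Iterating this bound gives $1=\rho(\mathcal Y)\le\gamma(1-1/m_\gamma)$. Hence $m_\gamma\to\infty$ as $\gamma\downarrow1$.

By separability, $q^\gamma=p^\gamma/m_\gamma$ converges pointwise to a seminorm $p$ along a sequence $\gamma\downarrow1$. We have $q^\gamma=\nu/m_\gamma+\gamma^{-1}\mathcal Tq^\gamma$, so the continuity property makes the convergence uniform on the unit balls. Thus $|p|=1$ and $\mathcal Tp=p$.

Apply the last identity to a function with $\|\varphi\|\le1$ and $p_i(\varphi)>1/2$. Some realization of $(r(h),x_h)$ then provides $j$ and $\psi$ with

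$$\psi\in\mathcal Y_j\cap c\mathcal L,\qquad p_j(\psi)>e^{\lambda h}/2 .\tag{8}$$

*Step 2: we can arrange that $\rho(\ker p)<1$.*

The family $\ker p=(\ker p_i)$ is invariant because $\mathcal Tp=p$. Start from the full family $\mathcal Y^0$. As long as $\rho(\mathcal Y^k)=1$, choose $p^k$ on $\mathcal Y^k$ by Step 1 and set $\mathcal Y^{k+1}=\ker p^k$.

Let $j_k,\psi_k$ be given by (8) for $p^k$. If $l>k$ and $j_l=j_k$, then $p^k_{j_k}(\psi_l)=0$, and so

$$\|\psi_k-\psi_l\|\ge p^k_{j_k}(\psi_k-\psi_l)=p^k_{j_k}(\psi_k)>e^{\lambda h}/2 .$$

Since $c\mathcal L$ is compact and $\mathcal M$ is finite, the construction stops. Let $(\mathcal Y,p)$ be the last pair constructed.

*Step 3: the estimate (7).*

Put $c'=ce^{-\lambda h}$. By Step 2, there is an $m$ such that $f:=\mathcal T^{m-1}\nu\le\nu/(4c')$ on $\ker p$. The compact set

$$\{\psi\in\mathcal Y_j\cap\mathcal L:\ f_j(\psi)\ge1/(2c')\}$$

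does not meet $\ker p_j$, so $p_j$ is bounded away from zero on it. By homogeneity, there is a constant $C_0$ such that

$$f_j(\psi)\le\frac{\|\psi\|_L}{2c'}+C_0\,p_j(\psi)$$

for all $j$ and all Lipschitz $\psi\in\mathcal Y_j$.

Take $\psi=x_h$ and use (3). This gives $\mathcal T^m\nu\le\nu/2+C_0p$, and therefore

$$\mathcal T^{lm}\nu\le2^{-l}\nu+2C_0\,p .$$

For $T=(lm+1)h$, another use of (3) bounds the left side of (7) by $c'\big(2^{-l}\|\varphi\|+2C_0p_i(\varphi)\big)$. So (b) holds for all large $l$ with $C=\max\{1,c',2c'C_0\}$. The function in (8) satisfies (c). $\square$

**Proof of Theorem 2.3.** Take $\mathcal Y,p,C$ from Lemma 2.5 and put $\varepsilon=1/(32C)$. Choose $J$ and, for each $i$, an $\varepsilon$-net $\varphi_{i1},\dots,\varphi_{iJ}$ in $\mathcal Y_i\cap\mathcal L$. Then fix $T$ for which (7) holds. We construct a refinement with

$$\lambda_R\ge\lambda-\frac{\ln(12J)}{2T}.\tag{9}$$

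Since $J$ does not depend on $T$, this proves (5).

*Step 1: finitely many policies suffice on a block.*

Since $\mathcal Tp=p$, formula (6) gives pure policies $w^{ij}$ such that, from the initial function $\varphi_{ij}$,

$$e^{-\lambda T}\langle p(x_T)\rangle_i\ge p_i(\varphi_{ij})-\varepsilon .$$

Let $d(w,w')=\mathbf 1_{\sigma\ne\sigma'}+|\tau-\tau'|$, so that $d\le1+h$. A solution that starts in $\mathcal L$ has Lipschitz constant at most $ae^{aT}$ on $[-h,T]$. By Gronwall's inequality, two solutions with the same initial function in $\mathcal L$ satisfy

$$\|x_T-x'_T\|\le2a^2e^{2aT}\int_0^Td(w,w')\,dt .$$

The integral is bounded. Hence there is an $\eta>0$ such that any policy with

$$\mathbb E_i\int_0^Td(w,w^{ij})\,dt\le\eta\tag{10}$$

achieves at least $p_i(\varphi_{ij})-2\varepsilon$ from $\varphi_{ij}$.

For a fixed policy, $\varphi\mapsto e^{-\lambda T}\langle p(x_T)\rangle_i$ is a seminorm on $\mathcal Y_i$ bounded by $p_i\le\|\cdot\|$. The same policy thus achieves at least $p_i(\varphi)-4\varepsilon$ from every $\varphi\in\mathcal Y_i$ with $\|\varphi-\varphi_{ij}\|\le\varepsilon$.

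For nonzero Lipschitz $\varphi\in\mathcal Y_i$, let $j(i,\varphi)$ be the first index for which $\varphi_{ij}$ is within $\varepsilon$ of $\varphi/\|\varphi\|_L$. For other $\varphi$, put $j(i,\varphi)=1$. This is a Borel function. By homogeneity, if $\varphi\in\mathcal Y_i$ is Lipschitz and (10) holds with $j=j(i,\varphi)$, then

$$e^{-\lambda T}\langle p(x_T)\rangle_i\ge p_i(\varphi)-4\varepsilon\|\varphi\|_L .\tag{11}$$

*Step 2: replacing the policies by finite tables.*

Divide $[0,T)$ into $N=2^k$ slots of length $\delta=T/N$. On the product of $[0,T)$ and the path space, consider the finite $\sigma$-field generated by

$$l=\lfloor t/\delta\rfloor,\qquad r(0),r(\delta),\dots,r(l\delta),\qquad r(t).$$

These $\sigma$-fields increase with $k$. By right continuity, together they generate the $\sigma$-field of $(t,r(\cdot\wedge t))$.

Approximate $w^{ij}$ uniformly by a policy with finitely many values and rational delays. Then approximate its level sets, in the measure $dt\otimes\mathbb P_i$, by sets from one of these $\sigma$-fields. Values that violate (2) can be corrected, since $r(t)$ is among the generators.

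For large $N$ we obtain tables $g^j(i_0,\dots,i_l;i')\in\mathcal U_{i'}$, with rational delays, such that the policies

$$\hat w^j(t)=g^j\big(r(0),\dots,r(l\delta);r(t)\big)$$

satisfy $\mathbb E_i\int_0^Td(\hat w^j,w^{ij})\,dt\le\eta/2$ for all $i,j$. One table serves all initial modes because $r(0)$ is its first argument.

*Step 3: the refinement.*

Let $0=t_0<t_1<\cdots$ be clock ticks independent of $r$. Each increment is a sum of $\kappa$ independent exponential phases of rate $\kappa/\delta$. The hidden state $\xi$ consists of the current phase, an index $j$, and a record of at most $N$ modes. It is updated as follows.

- At tick $t_{bN}$, a new index $j_b$ is drawn uniformly from $\{1,\dots,J\}$, independently of everything else, and the record is reset to $r(t_{bN})$.
- At every other tick, the current mode is appended to the record.

The output is $g^j(\text{record};r(t))$. This is a Markov refinement.

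Choose $0<\beta<\delta/4$ so small that

$$4\beta N(1+h)(1+\bar\pi T)\le\eta/2 .\tag{12}$$

Let $e_k=t_k-k\delta$. Call block $b$ *good* if $|e_k|\le2\beta$ for $bN\le k\le(b+1)N$, and $e_{(b+1)N}\in[0,\beta]$. Given $e_{bN}\in[0,\beta]$, the block is good when both of the following hold:

- $|e_k-e_{bN}|\le\beta/2$ throughout the block;
- $e_{(b+1)N}-e_{bN}$ is nonnegative if $e_{bN}\le\beta/2$, and nonpositive otherwise.

As $\kappa\to\infty$, the probability of the first event tends to $1$. That of the second tends to $1/2$ by the central limit theorem. Fix $\kappa$ so that their intersection has probability at least $1/3$ for either sign. The first $m$ blocks are then all good with probability at least $3^{-m}$.

*Step 4: growth when all guesses are correct.*

Start from the initial condition in Lemma 2.5(c). Fix a clock path whose first $m$ blocks are good. The index $j_b$ has no effect before $t_{bN}\ge bT$. We can therefore define a pure policy $w^*$ on $[0,mT]$ by replacing the draws recursively with

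$$j_b^*=j\big(r(bT),x_{bT}\big).$$

Condition on the mode path up to time $bT$. On the next block, compare $w^*$ with $\hat w^{j_b^*}$ restarted at $bT$. The times in the block that lie within $2\beta$ of a slot boundary have total length $4\beta N$. Outside this set the two policies agree, unless $r$ jumps inside the set. Such a jump has probability at most $4\beta N\bar\pi$. By (12) and Step 2, the continuation of $w^*$ satisfies (10) with $i=r(bT)$ and $j=j_b^*$.

Under $w^*$, put

$$P_b=e^{-\lambda bT}\langle p(x_{bT})\rangle_i,\qquad L_b=e^{-\lambda bT}\langle\|x_{bT}\|_L\rangle_i .$$

Apply (11) and (7) conditionally, and then use Minkowski's inequality. For $b<m$,

$$P_{b+1}\ge P_b-4\varepsilon L_b,\qquad L_{b+1}\le\tfrac14L_b+CP_b .$$

If $L_b\le4CP_b$, these inequalities give $P_{b+1}\ge P_b/2$ and $L_{b+1}\le2CP_b\le4CP_{b+1}$. Since $0<L_0\le4CP_0$, induction yields $P_m\ge2^{-m}P_0>0$.

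*Step 5: the cost of guessing.*

Given the clock and the entire mode path, $(j_0^*,\dots,j_{m-1}^*)$ is one fixed sequence. The actual draws equal it with probability $J^{-m}$. On that event the refinement produces the same trajectory as $w^*$ on $[0,mT]$. Discarding all other outcomes and using $p\le\nu$, we find

$$\mathbb E\|x_{mT}\|^2\ge3^{-m}J^{-m}4^{-m}e^{2\lambda mT}P_0^2 .$$

This proves (9), and hence (5).

Finally, choose $\varphi\in\mathcal Y_i$ with $p_i(\varphi)=1$. Using Lemma 2.4 successively, construct a policy for which $e^{-\lambda kh}\langle p(x_{kh})\rangle_i$ decreases by at most $2^{-k-2}$ in step $k$. This quantity stays at least $1/2$, which proves the second assertion. It also shows that statement 1 fails when $\lambda\ge0$. The remaining implications follow from (4) and (5). $\square$

**Remark 1.** The proof applies to every moment of order $q\ge1$. One takes $\langle Z\rangle_i=(\mathbb E_iZ^q)^{1/q}$, and the loss in (9) becomes $\ln(3\cdot2^qJ)/(qT)$. The next section is specific to $q=2$.

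## 3. Stochastic Switched Systems with Commensurate Delays

### 3.1. System Model

A refinement uses finitely many rational delays. Its closed loop therefore has the form

$$\dot x(t)=\sum_{k=0}^NA_k(z(t))\,x(t-k\Delta),\qquad N\Delta=h,\tag{13}$$

where $z$ is a Markov chain on a finite set $\mathcal S$ with generator $[q_{ij}]$. In Sections 3.1 and 3.2, (13) is any system of this form, and $\lambda_R$ is its exponent. It is finite by the argument in Section 2.1.

On the space $\mathcal X=(\mathbb C^{n\times n})^{\mathcal S}$, define the linear maps

$$(\mathcal QX)_j=\sum_iq_{ij}X_i,\qquad(\mathcal JX)_j=X_j^{\intercal},\qquad(\mathcal A_kX)_j=A_k(j)X_j ,$$

and put $\mathcal A_k(\theta)=e^{-\mathcal Q\theta}\mathcal A_ke^{\mathcal Q\theta}$. The maps $\mathcal Q$ and $\mathcal J$ commute.

For $s\in\mathbb C$, consider the following problem for a continuous function $U:[-h,h]\to\mathcal X$:

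$$U'(\theta)=\sum_k\mathcal A_k(\theta)U(\theta-k\Delta),\qquad0\le\theta\le h,\tag{14}$$

$$U(-\theta)=e^{(\mathcal Q-2s)\theta}\mathcal JU(\theta),\qquad0\le\theta\le h,\tag{15}$$

$$(2s-\mathcal Q)U(0)=(I+\mathcal J)\sum_k\mathcal A_kU(-k\Delta).\tag{16}$$

This problem is finite-dimensional. Let $c_l=(l+\frac12)\Delta$, and put $Y_l^\pm(\theta)=U(c_l\pm\theta)$ for $0\le l<N$ and $0\le\theta\le\Delta/2$. Substituting (15) into (14) gives the ordinary differential equation

$$\pm\frac{dY_l^\pm}{d\theta}=\sum_{k\le l}\mathcal A_k(c_l\pm\theta)Y_{l-k}^\pm+\sum_{k>l}\mathcal A_k(c_l\pm\theta)\,e^{(\mathcal Q-2s)(c_{k-l-1}\mp\theta)}\mathcal JY_{k-l-1}^\mp .\tag{17}$$

For $y\in\mathcal X^N$, solve (17) with $Y_l^+(0)=Y_l^-(0)=y_l$. Let $H(s)y\in\mathcal X^N$ consist of the following expressions, evaluated at $\theta=\Delta/2$:

$$Y_l^+-Y_{l+1}^-\quad(0\le l\le N-2),\qquad(I-\mathcal J)Y_0^-+(I+\mathcal J)\Big[\big(s-\tfrac12\mathcal Q\big)Y_0^-+\frac{dY_0^-}{d\theta}\Big].$$

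The first $N-1$ expressions vanish when the pieces join continuously. The antisymmetric part of the last expression vanishes when $U(0)=\mathcal JU(0)$. Its symmetric part is then the left side of (16) minus the right side. Hence the entire function

$$D_R(s)=\det H(s)$$

vanishes exactly when (14)–(16) has a nonzero solution.

### 3.2. Exponential Stability Analysis Using a Characteristic Determinant

**Theorem 3.1.** *For the system (13), $D_R(\lambda_R)=0$, and $D_R(s)\ne0$ whenever $\operatorname{Re}s>\lambda_R$. Consequently, the system (1)–(2) satisfies*

$$\lambda=\sup_{R\in\mathfrak R}\ \max\{s\in\mathbb R:\ D_R(s)=0\}.$$

**Proof.** *Step 1: the two-time moments satisfy a closed system.*

For a solution of (13) and $t,t'\ge-h$, define

$$\Gamma(t,t')=e^{-\mathcal Qu}\Big(\mathbb E\big[x(t)x(t')^{\intercal}\mathbf 1_{z(u)=j}\big]\Big)_{j\in\mathcal S},\qquad u\ge\max\{t,t',0\}.$$

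By the Markov property, the right side does not depend on $u$. The same is true with $x(t)x(t')^\intercal$ replaced by any bounded random matrix determined by time $\max\{t,t',0\}$. Differentiate with a fixed large $u$, and then replace $u$ by $t$. In integrated form, this gives

$$\begin{aligned}
\Gamma(t',t)&=\mathcal J\Gamma(t,t'),\\
\partial_t\Gamma(t,t')&=\sum_k\mathcal A_k(t)\Gamma(t-k\Delta,t'),&&t\ge\max\{t',0\},\\
\frac d{dt}\Gamma(t,t)&=(I+\mathcal J)\sum_k\mathcal A_k(t)\Gamma(t-k\Delta,t),&&t\ge0 .
\end{aligned}\tag{18}$$

A continuous solution of (18) is determined by its values on $[-h,0]^2$. To see this, let $g(t)$ be the maximum of $|\Gamma|$ on $[-h,t]^2$. Integrating first along the diagonal and then in the first variable gives $g(t)\le g(0)+\text{const}\cdot\int_0^tg$ on bounded time intervals. Uniqueness follows from Gronwall's inequality.

*Step 2: every zero has $\operatorname{Re}s\le\lambda_R$.*

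Let $U\ne0$ solve (14)–(16), and extend it to $\mathbb R$ by (14) and (15). Put

$$\Gamma(t,t')=e^{(2s-\mathcal Q)t'}U(t-t').$$

We have $e^{-\mathcal Qt'}\mathcal A_k(t-t')=\mathcal A_k(t)e^{-\mathcal Qt'}$. The three lines of (18) therefore follow from (15), (14) and (16), respectively. Moreover,

$$e^{\mathcal Qt}\Gamma(t+\theta,t+\theta')=e^{2st}\Gamma(\theta,\theta'),\qquad\theta,\theta'\in[-h,0],\tag{19}$$

and $\Gamma$ does not vanish identically on $[-h,0]^2$.

The function $U$ is Lipschitz on $[-h,h]$. It has a Lipschitz periodic extension, whose Fourier series converges absolutely. On $[-h,0]^2$, the kernel $\Gamma$ is thus a sum of products $\varphi(\theta)\psi(\theta')^{\intercal}$ with absolutely summable complex coefficients. Each product sits in one component of $\mathcal X$, and $\varphi,\psi$ are real with norm at most one.

By the first line of (18), we may replace each product with

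$$\tfrac12\big(\varphi(\theta)\psi(\theta')^{\intercal}+\psi(\theta)\varphi(\theta')^{\intercal}\big)=\chi_+(\theta)\chi_+(\theta')^{\intercal}-\chi_-(\theta)\chi_-(\theta')^{\intercal},\qquad\chi_\pm=\tfrac12(\varphi\pm\psi).$$

The kernel $\chi(\theta)\chi(\theta')^{\intercal}$ in component $i$ is the initial moment kernel of the solution with $x_0=\chi$ and $z(0)=i$. By uniqueness, $\Gamma$ is the corresponding combination of moment kernels at all times. The left side of (19) is then $O(e^{2(\lambda_R+\epsilon)t})$ for every $\epsilon>0$. Hence $\operatorname{Re}s\le\lambda_R$.

*Step 3: $\lambda_R$ is a zero.*

Let $X(t,u)$ be the fundamental matrix of (13), with $X(u,u)=I$ and $X(t,u)=0$ for $t<u$. Put

$$f(t)=\sum_i\mathbb E_i\operatorname{tr}\big(X(t,0)X(t,0)^{\intercal}\big),\qquad\hat f(s)=\int_0^\infty e^{-2st}f(t)\,dt .$$

Let $s_0<\infty$ be the abscissa of convergence of $\hat f$.

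We first show that $s_0\ge\lambda_R$. Variation of constants [21] gives

$$x(t)=X(t,0)\varphi(0)+\int_0^{t\wedge h}X(t,u)\sum_{k\Delta>u}A_k(z(u))\varphi(u-k\Delta)\,du .$$

The Markov property gives $\mathbb E|X(t,u)|^2\le f(t-u)$. So for real $s>s_0$,

$$\int_0^\infty e^{-2st}\,\mathbb E|x(t)|^2dt\le\text{const}\cdot\|\varphi\|^2 .$$

Equation (13) also gives $\|x_t\|\le\text{const}\cdot\int_{t-2h}^t|x|$ for $t\ge2h$. Thus $e^{-2st}\mathbb E\|x_t\|^2\le\text{const}\cdot\|\varphi\|^2$, and $\lambda_R\le s$. In particular, $s_0$ is finite.

Now let $\Gamma$ be the sum of the moment kernels of the columns of $X(\cdot,0)$ over all initial states. The derivation of (18) still applies. For $\operatorname{Re}s>s_0$, define

$$U_s(\theta)=\int_0^\infty e^{(\mathcal Q-2s)t}\,\Gamma(t+\theta,t)\,dt,\qquad|\theta|\le h .$$

The integral converges because $|e^{\mathcal Qt}\Gamma(t+\theta,t)|\le\text{const}\cdot(f(t)+f(t+\theta))$.

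The second line of (18) gives (14). The first line gives (15) after a change of variable, since $\Gamma$ vanishes when an argument is negative. Integration by parts in the third line gives

$$(2s-\mathcal Q)U_s(0)-(I+\mathcal J)\sum_k\mathcal A_kU_s(-k\Delta)=\Gamma(0,0).$$

The vector $y_l=U_s(c_l)$ therefore solves $H(s)y=(0,\dots,0,\Gamma(0,0))$. Since $\hat f(s)=\sum_j\operatorname{tr}U_s(0)_j$, Cramer's rule shows that $D_R\hat f$ extends to an entire function.

Landau's theorem [22, Chapter II] states that the Laplace transform of a nonnegative function is singular at the real point of its abscissa of convergence, if that abscissa is finite. Hence $D_R(s_0)=0$. Step 2 gives $s_0\le\lambda_R$, and so $s_0=\lambda_R$. The last assertion of the theorem follows from (5). $\square$

**Remark 2.** The matrix $H(s)$ has order $N|\mathcal S|n^2$, and (17) has twice this dimension. No discretization of the state segment is involved. Without delayed terms, (16) is the classical eigenvalue problem of [4].

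### 3.3. State-Feedback Controller Design

We return to $F_j=A$ and $G_j=BK_j$, and display the dependence on $K=(K_j)_{j\in\mathcal N}$. The design problem is to minimize $\lambda(K)$ over a nonempty compact set $\mathcal K$.

**Theorem 3.2.** *(a) The function $K\mapsto\lambda(K)$ is continuous. For every $\epsilon>0$, there is a single refinement $R$ such that*

$$0\le\lambda(K)-\lambda_R(K)<\epsilon\qquad\text{for all }K\in\mathcal K .$$

*(b) Suppose that $A$, $B$, $\Pi$ and the endpoints of the delay intervals are rational, and that $\mathcal K$ is a bounded rational polytope. There is an algorithm that, given these data and a rational $\epsilon>0$, terminates and returns a rational $\hat K\in\mathcal K$ and rational numbers $\lambda^\pm$ with*

$$\lambda^-<\min_{K\in\mathcal K}\lambda(K)\le\lambda(\hat K)<\lambda^+,\qquad\lambda^+-\lambda^-<\epsilon .$$

**Proof.** *Step 1: lower certificates.*

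Fix $\beta\in\mathbb R$. We claim that $\lambda_R(K)>\beta$ if and only if there is a closed disc $\mathcal D\subset\{\operatorname{Re}s>\beta\}$, with rational center $s_c$ and rational radius, such that

$$|D_R(s_c;K)|<\min_{s\in\partial\mathcal D}|D_R(s;K)| .\tag{20}$$

By the minimum modulus principle, (20) forces a zero in $\mathcal D$, and Theorem 3.1 gives $\lambda_R(K)>\beta$. Conversely, $\lambda_R(K)$ is an isolated zero, so a small disc with center sufficiently close to it satisfies (20).

Condition (20) is open in $K$. Thus $\lambda_R$ is lower semicontinuous, and by (5) so is $\lambda$.

*Step 2: upper certificates.*

Define $\tilde v(T)$ as $v(T)$ in (4), but with $\varphi\in\mathcal L$. By (3) and the restart property, $v(T+h)\le c\tilde v(T)\le cv(T)$. Therefore

$$\lambda=\inf_{k\ge1}\frac{\ln\big(c\,\tilde v(kh)\big)}{(k+1)h}.\tag{21}$$

Each term is continuous in $K$ by Gronwall's inequality. So $\lambda$ is also upper semicontinuous.

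The sets $\{K:\lambda_R(K)>\lambda(K)-\epsilon\}$ are open, and by (5) they cover $\mathcal K$. Take a finite subcover and form the disjoint union of the corresponding hidden state sets. The exponent of this refinement is the maximum of the individual exponents. This proves (a).

*Step 3: $\tilde v(T)$ is computable for rational $K$ and $T\in h\mathbb N$.*

Let $\delta=h/m$ and $\mathcal U_i^\delta=\{(j,\lfloor\tau/\delta\rfloor):(j,\tau)\in\mathcal U_i\}$. Consider the recursion

$$y_{k+1}=y_k+\delta(F_jy_k+G_jy_{k-l}),\qquad(j,l)\in\mathcal U^\delta_{r(k\delta)},\tag{22}$$

where $(j,l)$ is chosen as a function of $r(0),\dots,r(k\delta)$. The initial window $(y_{-m},\dots,y_0)$ satisfies $|y_k|\le1$ and $|y_{k+1}-y_k|\le\delta$. Such windows are exactly the samples of functions in $\mathcal L$.

Let $\tilde v_\delta$ be the largest root mean square of $\max_{T/\delta-m\le k\le T/\delta}|y_k|$. It is a maximum of computable Lipschitz functions, over finitely many decision tables and initial modes and an explicit convex body of initial windows. Hence it is computable.

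Let $n_T$ be the number of jumps of $r$ in $[0,T]$, and put $\Lambda=ae^{aT}$. We show that

$$|\tilde v(T)-\tilde v_\delta|\le\Lambda e^{aT}\Big(1+aT+2\max_i\langle n_T\rangle_i\Big)\delta .\tag{23}$$

This bound is explicit, since comparison with a Poisson process gives $\langle n_T\rangle_i\le1+\bar\pi T$.

Given a decision table, define a policy that applies a representative of $(j,l)$ during each step, and any admissible value after a jump within that step. The local error between (1) and (22) is at most $a\Lambda\delta^2$ in a step without a jump, and at most $2\Lambda\delta$ otherwise. Sampling the terminal norm adds at most $\Lambda\delta$. The discrete Gronwall inequality gives one direction of (23).

Conversely, take a pure policy. Let $\mu_k$ be the time-averaged distribution on $\mathcal U^\delta_{r(k\delta)}$ of the values it would take during step $k$ if $r$ did not jump. This distribution is determined by time $k\delta$. The recursion (22), with its right side averaged over $\mu_k$, tracks (1) with the same error bounds.

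The dynamic programming value functions of (22), for the squared terminal norm, are convex in the window. Indeed, convexity is preserved by linear substitutions, expectations and maxima. An averaged step is a convex combination of ordinary steps. Backward induction therefore bounds the root mean square for the averaged recursion by $\tilde v_\delta$. This proves the other direction of (23).

*Step 4: the algorithm.*

Run two searches in parallel. The first enumerates rational $K\in\mathcal K$ and the strict rational upper bounds on $\lambda(K)$ supplied by (21) and (23). By continuity, these bounds have infimum $\min_{\mathcal K}\lambda$.

The second enumerates rational numbers $\beta$ and finite covers of $\mathcal K$ by rational open boxes, each box equipped with a refinement and a disc in $\{\operatorname{Re}s>\beta\}$. It accepts $\beta$ once (20) has been verified on the closure of every box. The function $D_R$ can be evaluated with arbitrarily small certified error, uniformly on compact sets of $(s,K)$, by Picard iteration of (17). So every true strict inequality of this kind is eventually verified.

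By Step 1, (5) and compactness, the accepted values are exactly the rational $\beta<\min_{\mathcal K}\lambda$. Stop when an upper bound and an accepted value differ by less than $\epsilon$. $\square$

**Remark 3.** If $\mathcal K$ is a single point, the algorithm decides whether a rational decay rate $\alpha$ is achieved, except when $\lambda=-\alpha$. Running it on a box of gains, with and without the constraint that all $K_j$ coincide, computes to any accuracy the improvement due to the supervisor. The refinements can be very large, and the algorithm is not claimed to be efficient.

## 4. Examples

### 4.1. Periodic Delays Do Not Reveal the Worst Case

Let $A=-3$, $B=1$, $K_1=4$, $K_2=1$, and

$$\Pi=\begin{bmatrix}-4&4\\1&-1\end{bmatrix},\qquad\mathcal U_1=\{(1,0)\},\qquad\mathcal U_2=\{2\}\times[0,h].$$

Thus $\dot x=x$ in mode 1, and $\dot x=-3x+x(t-\tau(t))$ in mode 2.

First let the delay in mode 2 be any deterministic measurable function. Put $m_i(t)=\mathbb E[x(t)^2\mathbf 1_{r(t)=i}]$ and $V=3m_1+m_2$, with $V=3\|\varphi\|^2$ for $t<0$. Using $2xy\le3x^2+y^2/3$, we get

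$$\dot m_1=-2m_1+m_2,\qquad\dot m_2\le4m_1-4m_2+\tfrac13\mathbb E\,x(t-\tau(t))^2 .$$

Hence $\dot V\le-\frac23V+\frac13\sup_{[t-h,t]}V$. Halanay's inequality [23] gives

$$\mathbb E\,x(t)^2\le3\|\varphi\|^2e^{-\eta t},\qquad\text{where }\eta>0\text{ solves }\eta=\tfrac23-\tfrac13e^{\eta h}.$$

For every $h$, the loop is thus uniformly stable over all deterministic delay profiles, including the periodic ones. By conditioning, the same holds for random profiles independent of $r$.

Now take $\varphi\equiv1$. In mode 2, let $\tau(t)$ be the smallest delay for which $x(t-\tau(t))=\max_{[t-h,t]}x$. This defines a policy, and $x$ stays positive. Let $Z_k$ be the maximum of $x$ on $[kh/2,(k+1)h/2]$. On the following interval we have $x\ge Z_ky$, where $y$ starts from zero and satisfies

$$\dot y=y\ \text{ in mode 1},\qquad\dot y=-3y+1\ \text{ in mode 2}.$$

On an infinite horizon, $y$ is almost surely unbounded. This is because a stay of length at least one in mode 2 is eventually followed by an arbitrarily long stay in mode 1. By monotone convergence, $\min_i\mathbb E_i\max_{[0,h/2]}y^2\ge2$ for all large $h$. Then $\mathbb EZ_{k+1}^2\ge2\,\mathbb EZ_k^2$, and so

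$$\lambda\ge(\ln2)/h>0 .$$

By Theorem 2.3, some finite refinement is unstable. In (5), refinements therefore cannot be replaced by periodic signals, or by hidden chains that evolve independently of the mode.

### 4.2. A Two-Mode Characteristic Equation

Consider $\dot x(t)=Fx(t)+z(t)Gx(t-h)$, where $F$ and $G\ne0$ are scalars and $z=\pm1$ changes sign at rate $q$. Put $f=U_++U_-$ and $g=U_+-U_-$. Equations (14)–(16) become

$$f'(\theta)=Ff(\theta)+Ge^{-2qh-2s(h-\theta)}g(h-\theta),\qquad g'(\theta)=Fg(\theta)+Ge^{2q\theta-2s(h-\theta)}f(h-\theta),$$

with $f'(0)=sf(0)$ and $g'(0)=(s+q)g(0)$.

Eliminate $g$, and set $f=e^{s\theta}\psi$ and $\mu=s-F$. Then

$$\psi''=\big(\mu^2-G^2e^{-2sh-2q\theta}\big)\psi,\qquad\psi(0)=1,\quad\psi'(0)=0 .$$

For $q>0$, this is Bessel's equation in the variable $(G/q)e^{-sh-q\theta}$. By Theorem 3.1, the exponent is the largest real root of

$$\psi''(h)+(\mu+q)\psi'(h)+q\mu\psi(h)=0 .$$

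As a check, take $q=s=0$ and $\varpi^2=G^2-F^2$. The condition becomes $\varpi(\varpi\cos\varpi h-F\sin\varpi h)=0$, which contains the classical stability boundaries of the two constant-delay equations.

## 5. Conclusion

We have characterized the worst-case mean-square exponent of a linear supervisory loop with Markovian modes and bounded non-anticipating delays. It is the supremum of the exponents of finite Markov refinements, and each of these is the largest real zero of a finite determinant. The resulting lower bounds converge to the same value as the finite-horizon upper bounds. For rational data, this makes the decay rate and near-optimal static gains in a bounded polytope computable.

Three questions remain open here: the size of the refinement needed for a given accuracy, the decision of the marginal case $\lambda=0$, and the analogous result under an average dwell-time constraint.
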